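\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\diam}{diam}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\PP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{A Necessary and Sufficient Condition for Two-Sample Testing under Group Action, with Applications to Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the group actions for which equality of two distributions up to the action can be tested. Giacofci, Meynaoui and Podgorny obtained a characteristic kernel on the quotient for unimodular locally compact groups, assuming that a positive weight is integrable along the orbits. For an arbitrary group acting on a Polish space, we show that such a kernel exists if and only if the quotient $\sigma$-algebra is countably generated. Otherwise, every level-$\alpha$ test has power at most $\alpha$, at all sample sizes, against some fixed pair of distributions that are mutually singular on the quotient. For continuous actions of $\sigma$-compact groups, we give an explicit kernel that is consistent whenever any test is, and we compute the exact detection threshold in total variation around each distribution. As an application, continuous curves without pauses can be compared up to a Borel group of time warpings exactly when that group is closed. This includes the group of all increasing homeomorphisms and excludes the groups of diffeomorphisms.
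\end{abstract}

\section{Introduction}

Two recordings of the same phenomenon rarely share a time origin, a time scale or an amplitude. When two samples of curves are compared, such discrepancies should not count as evidence of a difference. They are modelled by a group $G$ acting on the sample space $\X$. With $\Pi:\X\to\X/G$ the projection onto the orbits, the question is then whether two distributions $P$ and $Q$ satisfy $\Pi_*P=\Pi_*Q$. The groups that occur for functional data are varied. Shifts and dilations generate a group that is not unimodular, periodic signals have non-compact stabilizers under shifts, and the group of time warpings is not locally compact.

\medskip
The maximum mean discrepancy (MMD) \cite{gretton} answers this question as soon as one has a kernel that is characteristic on the quotient. Invariant kernels are usually produced by averaging over a compact group \cite{haasdonk,mroueh}, and approximately invariant ones by local averaging \cite{raj}. The closest work to ours is that of Giacofci, Meynaoui and Podgorny \cite{GMP}. They consider a unimodular, locally compact, $\sigma$-compact group with Haar measure $\lambda$, and assume that some bounded continuous $\rho>0$ satisfies
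\begin{equation}\label{eq:GMP}
\sup_{x\in\X}\int_G\rho(gx)\dd\lambda(g)<\infty .
\end{equation}
Their Theorem~1 states that the Haar averages of $P$ and $Q$ then coincide if and only if $\Pi_*P=\Pi_*Q$, which gives a characteristic kernel and a consistent test. Other invariant constructions include max filters for groups of linear isometries \cite{cahill} and signature kernels, which are characteristic for paths up to tree-like equivalence \cite{chevyrev}. On the question of existence, Steinwart and Ziegel \cite{SZ} showed that a compact Hausdorff space carries a continuous characteristic kernel exactly when it is metrizable.

\medskip
These results do not tell us whether, when \eqref{eq:GMP} fails, the difficulty lies with averaging, with kernels, or with the testing problem itself. General criteria for testability are known \cite{dembo,ermakov,boeken,larsson}, but they are expressed through the topology of the sets of distributions under test. To our knowledge, no criterion in terms of the action has been given.

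\medskip
\textbf{Contributions.} We prove the following.
\begin{itemize}
\item \textbf{A criterion valid for every group.} A characteristic kernel on the quotient exists if and only if a consistent test exists, and this happens if and only if the quotient $\sigma$-algebra is countably generated (Theorem~\ref{thm:main}). Nothing is assumed about the group or the action. The negative half covers all Borel tests, invariant or not, including those whose level is only pointwise asymptotic.
\item \textbf{The exact detection threshold.} For continuous actions of $\sigma$-compact groups, we attach to each $P$ a number $a(P)\in[0,1]$. One kernel test detects all $Q$ whose total variation distance from $P$ on the quotient exceeds $a(P)$, and every test misses some $Q$ at distance exactly $a(P)$ (Theorem~\ref{thm:local}).
\item \textbf{Explicit kernels and the range of Haar averaging.} For the same actions, a kernel that needs no integrability condition is consistent whenever any test is (Theorem~\ref{thm:explicit}). For second countable locally compact groups, we also find the exact condition under which the conclusion of \cite[Theorem~1]{GMP} holds (Theorem~\ref{thm:haar}).
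\end{itemize}
The positive statements combine classical tools, credited where they are used. The main new ingredient is the impossibility result of Proposition~\ref{prop:blind}.

\medskip
\textbf{Organization of the paper.} Section~\ref{sec:background} fixes the notation for tests and actions. The results are stated in Section~\ref{sec:results} and applied to four models of functional data in Section~\ref{sec:applications}. Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}

\subsection{Kernels and two-sample tests}

Throughout, $\X$ is a non-empty Polish space, $\PP(\X)$ is its set of Borel probability measures, and $\alpha\in(0,1)$ is fixed. We observe independent i.i.d.\ samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. A \emph{test} is a sequence of Borel functions $\phi_n:\X^n\times\X^n\to[0,1]$, and its rejection probability is
$$\beta_n(P,Q):=\int\phi_n\dd(P^{\otimes n}\otimes Q^{\otimes n}).$$
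A \emph{kernel} is a bounded, symmetric, positive definite Borel function $k$ on $\X^2$, and
$$\MMD_k^2(P,Q):=\iint k(x,y)\dd(P-Q)(x)\dd(P-Q)(y).$$
Write $Z_1,\dots,Z_{2n}$ for the pooled sample. Set $\varepsilon_i=1$ for $i\le n$, $\varepsilon_i=-1$ for $i>n$, and
$$D_n^\pi:=\frac1{n^2}\sum_{i,j=1}^{2n}\varepsilon_{\pi(i)}\varepsilon_{\pi(j)}k(Z_i,Z_j)$$
for each permutation $\pi$ of $\{1,\dots,2n\}$. The \emph{permutation test} based on $k$ rejects when the proportion of permutations with $D_n^\pi\ge D_n^{\mathrm{id}}$ is at most $\alpha$.

\subsection{Group actions and tame sets}

Let a group $G$ act on $\X$. Unless stated otherwise, $G$ has no topology and the action has no regularity. We write $[x]$ for the orbit of $x$, $G_x$ for its stabilizer, $E:=\{(x,y):[x]=[y]\}$ for the orbit relation, and $\I$ for the $\sigma$-algebra of invariant Borel sets. As in \cite{GMP}, a subset of $\X/G$ is measurable when its preimage under $\Pi$ is Borel. The quotient $\sigma$-algebra is therefore isomorphic to $\I$, and the total variation distance between $\Pi_*P$ and $\Pi_*Q$ is
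$$\Delta(P,Q):=\sup_{A\in\I}|P(A)-Q(A)|.$$
The supremum is attained, by the Hahn decomposition. In particular, $\Delta(P,Q)=1$ means that $P$ and $Q$ are carried by disjoint invariant Borel sets.

Call $M\in\I$ \emph{tame} if $\I_M:=\{A\in\I:A\subseteq M\}$ is a countably generated $\sigma$-algebra on $M$, and call the action tame if $\X$ is tame. (When $E$ is Borel, this is the property known as smoothness in descriptive set theory.) A countable union of tame sets is tame. Hence the supremum in
\begin{equation}\label{eq:a}
a(P):=1-\sup\{P(M):M\text{ tame}\}
\end{equation}
is attained.

Let $E_0$ be the relation on $\{0,1\}^\N$ of equality in all but finitely many coordinates. It is the orbit relation of the group that flips finitely many coordinates. We rely on the following classical results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:lusin} Disjoint analytic subsets of a Polish space are separated by a Borel set. An injective Borel map between Polish spaces sends Borel sets to Borel sets \cite[14.7, 15.2]{kechris}.
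\item\label{F:hkl} Let $R$ be a Borel equivalence relation on $\X$. Either there is a Borel map $F:\X\to\{0,1\}^\N$ with $xRy\Leftrightarrow F(x)=F(y)$, or there is a continuous injection $\iota:\{0,1\}^\N\to\X$ with $zE_0z'\Leftrightarrow\iota(z)R\,\iota(z')$ (Harrington, Kechris and Louveau \cite{HKL}).
\item\label{F:01} If a group of homeomorphisms of a Polish space has a dense orbit, every invariant Borel set is meager or comeager \cite[8.46]{kechris}.
\item\label{F:BK} A jointly Borel action of a Polish group on $\X$ is continuous for some Polish topology on $\X$ with the same Borel sets \cite[Theorem~5.2.1]{BK}.
\end{enumerate}

\section{Consistent two-sample tests under group actions}\label{sec:results}

The testing problem of \cite{GMP} reads
$$\mathcal H_0:\Delta(P,Q)=0\qquad\text{against}\qquad\mathcal H_1:\Delta(P,Q)>0.$$
A test has \emph{level $\alpha$} if $\beta_n(P,Q)\le\alpha$ for all $n$ and all null pairs. It has \emph{asymptotic level $\alpha$} if $\limsup_n\beta_n(P,Q)\le\alpha$ for each null pair, with no uniformity required. We add ``at $P$'' when the condition is imposed only on null pairs whose first component is $P$. A test is \emph{consistent} if $\beta_n(P,Q)\to1$ under every alternative. A kernel is \emph{characteristic on the quotient} if $\MMD^2_k(P,Q)=0\Leftrightarrow\Delta(P,Q)=0$ for all $P,Q\in\PP(\X)$.

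\subsection{Kernels built from invariant features}

Given invariant Borel functions $f_j:\X\to[0,1]$, $j\ge1$, put $F:=(f_j)_{j\ge1}$ and
\begin{equation}\label{eq:kF}
k_F(x,y):=\exp\Big(-\sum_{j\ge1}2^{-j}\big(f_j(x)-f_j(y)\big)^2\Big).
\end{equation}
Composing a Gaussian kernel with a feature map is a known device \cite{CS,wynne}. We record the form of it that we need.

\begin{prop}\label{prop:kernel}
The function $k_F$ is a kernel, invariant in each argument, and $\MMD^2_{k_F}(P,Q)=0$ if and only if $F_*P=F_*Q$. Its permutation test has level $\alpha$, and $\beta_n(P,Q)\to1$ whenever $F_*P\neq F_*Q$.
\end{prop}

For a tame action, one can take the $f_j$ to be the indicators of generators of $\I$. For other actions no countable family of features suffices. This alone does not rule out a consistent test. A test need not be invariant, and it may use information that no such family contains, for instance whether two observations lie on the same orbit.

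\subsection{Existence of consistent tests}

The next proposition deals with arbitrary tests. It uses the following condition.
\begin{itemize}
\item[(A)] For some Polish topology on $\X$ with the same Borel sets, $E$ is a countable union of closed subsets of $\X^2$.
\end{itemize}
Condition (A) holds for every continuous action of a $\sigma$-compact group, because the set $\{(x,gx):x\in\X,\ g\in K\}$ is closed when $K$ is compact. By \ref{F:BK}, it also holds for every jointly measurable action of a second countable locally compact group.

\begin{prop}\label{prop:blind}
Assume \textup{(A)}, and let $P\in\PP(\X)$ satisfy $a(P)=1$. Let $\psi_n:\X^n\to[0,1]$ be Borel functions, and put $b_n(Q):=\int\psi_n\dd Q^{\otimes n}$ and $\mathcal N:=\{Q:\Delta(P,Q)=0\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sup_nb_n\le\alpha$ on $\mathcal N$, then $\sup_nb_n(Q)\le\alpha$ for some $Q$ with $\Delta(P,Q)=1$.
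\item If $\liminf_nb_n\le\alpha$ on $\mathcal N$, then $\liminf_nb_n(Q)\le\alpha$ for some $Q$ with $\Delta(P,Q)=1$.
\end{enumerate}
\end{prop}

The proof starts from a familiar observation: at a fixed sample size, a distribution is hard to tell from the empirical measure of a much larger sample drawn from it \cite{gretton}. There the alternative depends on $n$, and consistent tests do exist. Here we show that, when $a(P)=1$, this replacement can be approximated \emph{without leaving the null hypothesis}. It can then be repeated indefinitely, and Baire's theorem produces one alternative for all sample sizes. The use of Baire category in questions of testability appears in \cite{dembo}.

Our main result does not require (A).

\begin{theorem}\label{thm:main}
For any action of any group on a Polish space, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The action is tame, that is, the quotient $\sigma$-algebra is countably generated.
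\item Some kernel is characteristic on the quotient.
\item Some test of level $\alpha$ is consistent.
\item Some test of level $\alpha$ satisfies $\sup_n\beta_n(P,Q)>\alpha$ whenever $\Delta(P,Q)=1$.
\item Some test of asymptotic level $\alpha$ satisfies $\liminf_n\beta_n(P,Q)>\alpha$ whenever $\Delta(P,Q)=1$.
\end{enumerate}
When they hold, the kernel in \textup{(b)} can be taken of the form \eqref{eq:kF}, and its permutation test satisfies \textup{(c)}.
\end{theorem}

There are thus only two possibilities. Either an invariant MMD permutation test detects every alternative, or each level-$\alpha$ test does no better than a coin toss, at every sample size, against some pair at maximal distance. The next theorem describes what can still be detected in the second case.

\begin{theorem}\label{thm:local}
Assume \textup{(A)} and let $P\in\PP(\X)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a kernel of the form \eqref{eq:kF}, depending on $P$, whose permutation test has level $\alpha$ and satisfies $\beta_n(P,Q)\to1$ for every $Q$ with $\Delta(P,Q)>a(P)$.
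\item For every test of level $\alpha$ at $P$, there is $Q$ with $\Delta(P,Q)=a(P)$ and $\beta_n(P,Q)\le\alpha$ for all $n$. For every test of asymptotic level $\alpha$ at $P$, there is $Q$ with $\Delta(P,Q)=a(P)$ and $\liminf_n\beta_n(P,Q)\le\alpha$.
\end{enumerate}
\end{theorem}

The test in (ii) may depend on $P$, so the obstruction persists when $P$ is known. In particular, goodness of fit to $P$ up to the action can be tested consistently if and only if $a(P)=0$.

\subsection{Explicit kernels}

For actions by homeomorphisms the features can be written down. Let $d$ be a metric inducing the topology of $\X$, let $(z_j)$ be a dense sequence, and set
\begin{equation}\label{eq:template}
f_j(x):=\min\Big\{1,\ \inf_{g\in G}d(z_j,gx)\Big\}.
\end{equation}
Distances to templates are used as features in \cite{wu}, and in the form of max filters in \cite{cahill}.

A second choice stays closer to \cite{GMP}. Suppose that $G$ is locally compact, Hausdorff and $\sigma$-compact, and that the action is jointly measurable. Let $\lambda$ be a \emph{right} Haar measure. For Borel $\rho\ge0$, the function
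$$w_\rho(x):=\int_G\rho(gx)\dd\lambda(g)\in[0,\infty]$$
is Borel and invariant. When the action is continuous, take continuous functions $\rho_j\ge0$ such that the sets $\{\rho_j>0\}$ form a base of $\X$, and set
\begin{equation}\label{eq:saturated}
f_j(x):=1-\exp\big(-w_{\rho_j}(x)\big),\qquad\text{with }\exp(-\infty)=0.
\end{equation}
The integrals are allowed to diverge.

\begin{theorem}\label{thm:explicit}
Let $F$ be given by \eqref{eq:template} or \eqref{eq:saturated}, in the respective settings above. If distinct orbits have distinct closures, then $k_F$ is characteristic on the quotient and its permutation test is consistent. If $G$ is $\sigma$-compact, the action is continuous, and two distinct orbits have the same closure, then no test of asymptotic level $\alpha$ is consistent.
\end{theorem}

The link between orbit closures and tameness goes back to Glimm \cite{glimm} and Effros \cite{effros}. Together with Theorem~\ref{thm:main}, it shows that for continuous actions of $\sigma$-compact groups, $k_F$ gives a consistent test whenever one exists.

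\subsection{The range of Haar averaging}

We now return to the statement of \cite[Theorem~1]{GMP} itself. The Haar average of $P$ is the measure $S_\lambda P(B):=\int w_{\one_B}\dd P$, with values in $[0,\infty]$.

\begin{theorem}\label{thm:haar}
Let $G$ be a locally compact, Hausdorff, $\sigma$-compact group, not necessarily unimodular, with a jointly measurable action. Consider the following statements.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item For all $P,Q\in\PP(\X)$, $S_\lambda P=S_\lambda Q$ if and only if $\Pi_*P=\Pi_*Q$.
\item For some Borel $\rho:\X\to[0,\infty)$, one has $0<w_\rho<\infty$ outside at most one orbit.
\item The action is tame, and at most one orbit has non-compact stabilizers.
\end{enumerate}
Then \textup{(H2)} implies \textup{(H1)}. If $G$ is second countable, the three statements are equivalent.
\end{theorem}

Since \eqref{eq:GMP} implies (H2), this contains \cite[Theorem~1]{GMP}. Comparing (H3) with Theorem~\ref{thm:main}(a) shows that averaging misses exactly those testable actions that have two or more orbits with non-compact stabilizers.

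\begin{remark}
The relation between integrable weights, transversals and compact stabilizers is known, up to null sets, from the Hopf decomposition of nonsingular actions; see Avraham-Re'em and Peterzil \cite{hopf}. The equivalence of \textup{(H2)} and \textup{(H3)} follows the same lines. The point of Theorem~\ref{thm:haar} is that these conditions characterize \textup{(H1)}.
\end{remark}

\section{Applications to functional data}\label{sec:applications}

\textbf{Shifts, dilations and amplitudes.} Let $\X=L^2(\R)$ and $U_{s,b}x:=s^{-1/2}x((\cdot-b)/s)$, and let $G$ consist of the maps $cU_{s,b}$ with $c,s>0$ and $b\in\R$. This group is not unimodular, and \eqref{eq:GMP} fails at the zero signal. The inner product $\langle U_{s,b}x,y\rangle$ tends to $0$ as $(s,b)$ leaves the compact subsets of $(0,\infty)\times\R$. This is immediate for continuous compactly supported $x,y$, and follows in general by density. Hence, if $g_ix\to y\ne0$, the sequence $(g_i)$ is relatively compact. So each $x\neq0$ has a compact stabilizer, and $\overline{[x]}=[x]\cup\{0\}$. Both kernels of Theorem~\ref{thm:explicit} are characteristic on the quotient, and (H1) holds.

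\medskip
\textbf{Periodic signals with individual periods.} Encode the signal $u\mapsto x(u/T)$ by the pair $(T,x)\in\X=(0,\infty)\times L^2(\R/\mathbb Z)$. A time shift $t\in\R$ sends $(T,x)$ to $(T,x(\cdot-t/T))$. Every stabilizer contains $T\mathbb Z$, so (H1) fails and no weight satisfies \eqref{eq:GMP}. The orbits are compact, so both kernels of Theorem~\ref{thm:explicit} are nevertheless characteristic on the quotient.

\medskip
\textbf{Time shifts of stationary signals.} Let $\R$ act by shifts on $\X=C(\R)$, with the topology of locally uniform convergence. Let $P$ be the law of a stationary ergodic process whose paths are almost surely not periodic. The orbit of a non-periodic $x$ is the disjoint union of the sets $\{x(\cdot-t):i\le t<i+1\}$, $i\in\mathbb Z$, which all have the same mass. So $P$ vanishes on every orbit, and $a(P)=1$ by Lemma~\ref{lem:basic}(iii) below. By Theorem~\ref{thm:local}, every test of level $\alpha$ at $P$ misses some $Q$ with $\Delta(P,Q)=1$. This applies to the stationary Ornstein--Uhlenbeck process, and even to the signal $\cos(u+\theta_1)+\cos(\sqrt2u+\theta_2)$ with independent uniform phases. The tests of \cite{GMP} for periodic and for square-integrable signals therefore have no consistent counterpart on $C(\R)$.

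\medskip
\textbf{Time warping.} Let $\X$ be the set of continuous curves $x:[0,1]\to\R^p$ without pauses, meaning that $x$ is constant on no interval of positive length. It is a $G_\delta$ set for the supremum norm, hence Polish. Let $H$ be the Polish group of increasing homeomorphisms of $[0,1]$ with the uniform topology. It acts by $\gamma x:=x\circ\gamma^{-1}$.

\begin{cor}\label{cor:warping}
Let $G$ be a Borel subgroup of $H$. A consistent test of asymptotic level $\alpha$ for the action of $G$ on $\X$ exists if and only if $G$ is closed in $H$. In that case, the features \eqref{eq:template} for the supremum distance give a continuous kernel that is characteristic on the quotient.
\end{cor}

For $G=H$, the features are truncated Fr\'echet distances to templates. On the other hand, the piecewise linear warpings and the $C^r$ diffeomorphisms, $1\le r\le\infty$, form proper dense Borel subgroups of $H$. On this sample space, equality of distributions up to any of these groups cannot be tested consistently.

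\section{Proofs}\label{sec:proofs}

\subsection{A preliminary lemma}

The following facts are standard.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $M\in\I$, and let $F$ be an invariant Borel map from $\X$ to a Polish space. Suppose that any two points of $M$ with the same image belong to the same sets of $\I$. Then $\I_M=\{M\cap F^{-1}(B):B\text{ Borel}\}$, and $M$ is tame.
\item Let $R$ be a Borel equivalence relation on $\X$, and let $A,B$ be analytic sets with $(A\times B)\cap R=\emptyset$. Then some Borel union of $R$-classes contains $A$ and is disjoint from $B$.
\item Suppose that the orbits are Borel. If $P$ takes only the values $0$ and $1$ on $\I$ and vanishes on every orbit, then $a(P)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $A\in\I_M$, the analytic sets $F(A)$ and $F(M\setminus A)$ are disjoint. By \ref{F:lusin}, a Borel set $B$ contains the first and misses the second, and then $A=M\cap F^{-1}(B)$.

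(ii) The $R$-saturation $[C]_R$ of an analytic set $C$ is analytic, and it misses $[B]_R$ if $C$ does. Starting from $C_0=A$, use \ref{F:lusin} to choose Borel sets $C_{i+1}\supseteq[C_i]_R$ disjoint from $[B]_R$. Their union is the required set.

(iii) Suppose that $M$ is tame with $P(M)>0$, so that $P(M)=1$. Let $(A_i)$ generate $\I_M$. For each $i$, choose whichever of $A_i$ and $M\setminus A_i$ has mass one. The intersection of these sets has mass one, and no set of $\I$ separates two of its points. As the orbits belong to $\I$, it lies in a single orbit, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}

For $t\in[0,1]^\N$ and a finitely supported multi-index $\kappa$, let $e_\kappa(t):=t^\kappa\exp(-\sum_j2^{-j}t_j^2)$. Expanding the cross terms in \eqref{eq:kF} gives
$$k_F(x,y)=\sum_\kappa c_\kappa\,e_\kappa(F(x))\,e_\kappa(F(y)),\qquad c_\kappa:=\prod_j\frac{2^{(1-j)\kappa_j}}{\kappa_j!}>0 .$$
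All terms are non-negative and the sum is at most one. So $k_F$ is a kernel, and
$$\MMD^2_{k_F}(P,Q)=\sum_\kappa c_\kappa\Big(\int e_\kappa\dd(F_*P-F_*Q)\Big)^2.$$
By the Stone--Weierstrass theorem, the $e_\kappa$ span a dense subspace of $C([0,1]^\N)$. The sum therefore vanishes if and only if $F_*P=F_*Q$.

The map $F$ is $\I$-measurable, so under $\mathcal H_0$ the variables $F(Z_1),\dots,F(Z_{2n})$ are i.i.d. The statistics $D_n^\pi$ depend on the data only through these variables, and the level follows from exchangeability. For a uniform permutation $\pi$ and $i\ne j$, one has $\mathbb E[\varepsilon_{\pi(i)}\varepsilon_{\pi(j)}]=-1/(2n-1)$. Since $0\le k_F\le1$, the non-negative variable $D_n^\pi$ has mean at most $2/n$ given the data. By Markov's inequality, the test rejects as soon as $D_n^{\mathrm{id}}\ge2/(n\alpha)$. Finally, $D_n^{\mathrm{id}}\to\MMD^2_{k_F}(P,Q)$ in probability, which proves the last claim. \qed

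\subsection{Proof of Proposition~\ref{prop:blind}}

The statement involves only the Borel structure of $\X$. We may thus assume that $E=\bigcup_{j\ge1}C_j$, with $C_1\subseteq C_2\subseteq\cdots$ closed in $\X^2$. Weak convergence refers to this topology.

\medskip
\emph{Step 1: a topology adapted to the test.} For each $n\geq1$, there is a Polish topology on $\X^n$ that is finer than the product topology, has the same Borel sets, and makes $\psi_n$ continuous \cite[13.11]{kechris}. Call the resulting space $\X_n$. The product $\prod_n\PP(\X_n)$, with the weak topology on each factor, is Polish \cite[17.23]{kechris}. Consider the injection
$$J:\PP(\X)\to\prod_{n\ge1}\PP(\X_n),\qquad J(Q):=(Q^{\otimes n})_{n\ge1}.$$
Its image is closed. Indeed, let $J(Q_i)\to(\mu_n)_n$. Then $Q_i\to\mu_1$ weakly, so $Q_i^{\otimes n}\to\mu_1^{\otimes n}$ weakly for the product topology. Also $Q_i^{\otimes n}\to\mu_n$ for that topology, since it is coarser than the topology of $\X_n$. Hence $\mu_n=\mu_1^{\otimes n}$.

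The topology $\tau$ induced by $J$ on $\PP(\X)$ is therefore Polish. It is finer than the weak topology and makes every $b_n$ continuous. Each $\tau$-neighborhood of a measure $Q_0$ contains a set
\begin{equation}\label{eq:W}
\mathcal W=\Big\{Q:\Big|\int h_i\dd Q^{\otimes r_i}-\int h_i\dd Q_0^{\otimes r_i}\Big|<\epsilon\ \text{ for }i=1,\dots,q\Big\},
\end{equation}
with $\epsilon>0$ and Borel functions $h_i:\X^{r_i}\to[0,1]$. Let $\mathcal Z$ be the $\tau$-closure of $\mathcal N$. It is a non-empty Polish space.

\medskip
\emph{Step 2: the measures at distance one form a $G_\delta$ set.} Let $\mathcal U_j$ be the set of $Q$ for which there are open sets $U,V\subseteq\X$ with
$$(U\times V)\cap C_j=\emptyset,\qquad P(U)>1-2^{-j},\qquad Q(V)>1-2^{-j}.$$
By the portmanteau theorem, $\mathcal U_j$ is weakly open. We claim that
\begin{equation}\label{eq:Gdelta}
\bigcap_{j\ge1}\mathcal U_j=\{Q:\Delta(P,Q)=1\}.
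\end{equation}
Suppose that $P(A)=1$ and $Q(A)=0$ for some $A\in\I$. Choose compact sets $K\subseteq A$ and $K'\subseteq\X\setminus A$ with $P(K),Q(K')>1-2^{-j}$. The compact rectangle $K\times K'$ misses the closed set $C_j$, so some open rectangle containing it misses $C_j$ too. Thus $Q\in\mathcal U_j$.

Conversely, let $Q\in\mathcal U_j$ for all $j$, with witnesses $U_j,V_j$. By the Borel--Cantelli lemma, $A:=\liminf_jU_j$ and $B:=\liminf_jV_j$ satisfy $P(A)=Q(B)=1$. A point of $(A\times B)\cap E$ would belong to $(U_j\times V_j)\cap C_j$ for large $j$, so there is no such point. Lemma~\ref{lem:basic}(ii) gives $\Delta(P,Q)=1$.

\medskip
\emph{Step 3: every $Q_0\in\mathcal N$ is a mixture of measures at distance one from $P$.} Since $L^1(P)$ is separable, there is a sequence $(A_i)$ that is dense in $\I$ for the pseudometric $P(A\triangle A')$. Put $f:=(\one_{A_i})_i:\X\to\{0,1\}^\N$ and $\nu:=f_*P$. Fix $Q_0\in\mathcal N$, and note that $f_*Q_0=\nu$. Every $A\in\I$ differs from a set $f^{-1}(B)$, with $B$ Borel, by a $P$-null set. This null set belongs to $\I$, so it is also $Q_0$-null. Consequently, for $Q\in\PP(\X)$,
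\begin{equation}\label{eq:null}
Q\ll Q_0\ \text{ and }\ f_*Q=\nu\quad\Longrightarrow\quad Q\in\mathcal N .
\end{equation}

By the transfer theorem \cite[Theorem~6.10]{kallenberg}, there is a Borel map $T:\{0,1\}^\N\times[0,1)\to\X$ with the following property. If $s\sim\nu$ and $u$ is independent and uniform, then $(s,T(s,u))$ has the law of $(f(X),X)$ for $X\sim Q_0$. Let $R_u$ be the image of $\nu$ under $T(\cdot,u)$, so that
$$Q_0=\int_0^1R_u\dd u .$$
For almost every $u$, we have $f(T(s,u))=s$ for $\nu$-almost every $s$. For such $u$, it follows that $f_*R_u=\nu$ and that $R_u$ is carried by the Borel set
$$M_u:=\{x\in\X:(x,T(f(x),u))\in E\}.$$
This set is invariant because $f$ is. Two of its points with the same value of $f$ lie on the same orbit, so $M_u$ is tame by Lemma~\ref{lem:basic}(i). As $a(P)=1$, we obtain
\begin{equation}\label{eq:Mu}
R_u(M_u)=1\quad\text{and}\quad P(M_u)=0\qquad\text{for almost every }u.
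\end{equation}

\medskip
\emph{Step 4: each $\mathcal U_j\cap\mathcal Z$ is $\tau$-dense in $\mathcal Z$.} Fix $j$, a measure $Q_0\in\mathcal N$ and a set $\mathcal W$ as in \eqref{eq:W}. It suffices to find a point of $\mathcal N\cap\mathcal W\cap\mathcal U_j$. For $m\ge1$, let $I_m(u)$ be the half-open dyadic interval of length $2^{-m}$ containing $u$, and set
$$R_{m,u}:=2^m\int_{I_m(u)}R_v\dd v .$$
Then $R_{m,u}\le2^mQ_0$ and $f_*R_{m,u}=\nu$, so $R_{m,u}\in\mathcal N$ by \eqref{eq:null}. Moreover, $\int_0^1R_{m,u}\dd u=Q_0$. The martingale convergence theorem, applied to a countable convergence-determining family of bounded continuous functions, shows that $R_{m,u}\to R_u$ weakly for almost every $u$.

Draw $u_1,\dots,u_L$ independently and uniformly in $[0,1)$, and define the random measure
$$Q_{L,m}:=\frac1L\sum_{l=1}^LR_{m,u_l}.$$
It takes finitely many values, all in the convex set $\mathcal N$. For a Borel function $h:\X^r\to[0,1]$,
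$$\int h\dd Q_{L,m}^{\otimes r}=\frac1{L^r}\sum_{l_1,\dots,l_r=1}^L\int h\dd\big(R_{m,u_{l_1}}\otimes\cdots\otimes R_{m,u_{l_r}}\big).$$
Each term lies in $[0,1]$. A term with distinct indices has expectation $\int h\dd Q_0^{\otimes r}$, and the proportion of the other terms is at most $r^2/L$. Two terms with no common index are independent, and the proportion of the other pairs of terms is at most $r^2/L$. Therefore
$$\Big|\,\mathbb E\int h\dd Q_{L,m}^{\otimes r}-\int h\dd Q_0^{\otimes r}\Big|\le\frac{r^2}L,\qquad\operatorname{Var}\int h\dd Q_{L,m}^{\otimes r}\le\frac{r^2}L .$$
These bounds do not depend on $m$. By Chebyshev's inequality, we can fix $L$ such that
$$\mathbb P(Q_{L,m}\in\mathcal W)\ge\tfrac12\qquad\text{for all }m.$$
Now let $m\to\infty$. Almost surely, $Q_{L,m}$ converges weakly to $L^{-1}\sum_lR_{u_l}$. By \eqref{eq:Mu}, this limit is carried by the $P$-null invariant set $\bigcup_lM_{u_l}$, so it belongs to $\mathcal U_j$ by \eqref{eq:Gdelta}. Since $\mathcal U_j$ is weakly open, $\mathbb P(Q_{L,m}\in\mathcal U_j)\to1$. For large $m$, some value of $Q_{L,m}$ thus lies in $\mathcal N\cap\mathcal W\cap\mathcal U_j$.

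\medskip
\emph{Step 5: conclusion.} By Step 4 and \eqref{eq:Gdelta}, the measures $Q\in\mathcal Z$ with $\Delta(P,Q)=1$ form a comeager subset of $\mathcal Z$. It is non-empty by Baire's theorem. In case (i), continuity gives $b_n\le\alpha$ on all of $\mathcal Z$ for every $n$, and the claim follows. In case (ii), the sets
$$\mathcal V_j:=\bigcup_{n\ge j}\{Q\in\mathcal Z:b_n(Q)<\alpha+1/j\}$$
are open in $\mathcal Z$ and contain $\mathcal N$, so they are dense. By Baire's theorem $\bigcap_j(\mathcal U_j\cap\mathcal V_j)$ is non-empty, and any of its points has the required properties. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Assume (a). Let $(A_j)$ generate $\I$, and put $F:=(\one_{A_j})_j$. Then $F_*P=F_*Q$ if and only if $\Delta(P,Q)=0$. Proposition~\ref{prop:kernel} gives (b), (c) and the final assertion. Clearly (c) implies (d) and (e).

Assume (b). The usual two-sample U-statistic $\widehat\MMD{}^2_k$ is unbiased for $\MMD_k^2(P,Q)$, and its variance is $O(1/n)$ because $k$ is bounded. The test that rejects when $|\widehat\MMD{}^2_k|>n^{-1/4}$ has $\beta_n\to0$ under $\mathcal H_0$ and $\beta_n\to1$ under $\mathcal H_1$. So (e) holds.

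It remains to deduce (a) from a test $(\phi_n)$ as in (d) or (e). Write $xRy$ if $x$ and $y$ belong to the same sets of $\I$. This equivalence relation contains $E$, and the Borel unions of $R$-classes are exactly the sets of $\I$. The distance $\Delta(\delta_x,\delta_y)$ equals $0$ if $xRy$ and $1$ otherwise. Hence, in cases (d) and (e) respectively,
$$R=\Big\{(x,y):\sup_n\beta_n(\delta_x,\delta_y)\le\alpha\Big\},\qquad R=\Big\{(x,y):\liminf_n\beta_n(\delta_x,\delta_y)\le\alpha\Big\}.$$
Since $\beta_n(\delta_x,\delta_y)=\phi_n(x,\dots,x,y,\dots,y)$, the relation $R$ is Borel, and \ref{F:hkl} applies. Its first alternative gives (a), by Lemma~\ref{lem:basic}(i). We show that the second is impossible.

Let $\iota$ be as in \ref{F:hkl}, and let $\Delta_0$ be the analogue of $\Delta$ for $E_0$. For probability measures $\eta,\eta'$ on $\{0,1\}^\N$,
\begin{equation}\label{eq:transfer}
\Delta_0(\eta,\eta')\in\{0,1\}\quad\Longrightarrow\quad\Delta(\iota_*\eta,\iota_*\eta')=\Delta_0(\eta,\eta').
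\end{equation}
For the value $0$, this holds because $\iota^{-1}(A)$ is $E_0$-invariant for every $A\in\I$. For the value $1$, take an $E_0$-invariant Borel set $B$ with $\eta(B)=1$ and $\eta'(B)=0$, and apply Lemma~\ref{lem:basic}(ii) to $\iota(B)$ and $\iota(B^c)$.

Let $\mu_p$ be the law of an i.i.d.\ Bernoulli$(p)$ sequence. The relation $E_0$ satisfies (A) and has countable classes. By Kolmogorov's zero-one law and Lemma~\ref{lem:basic}(iii), $a(\mu_{1/2})=1$ for $E_0$. Put $P:=\iota_*\mu_{1/2}$ and
$$\psi_n(z_1,\dots,z_n):=\int\phi_n\big(\mathbf x,\iota(z_1),\dots,\iota(z_n)\big)\dd P^{\otimes n}(\mathbf x),$$
so that $b_n(\eta)=\beta_n(P,\iota_*\eta)$. By \eqref{eq:transfer} and the level condition, part (i) of Proposition~\ref{prop:blind} applies to $\mu_{1/2}$ in case (d), and part (ii) applies in case (e). Let $\eta$ be the measure it provides, and put $Q:=\iota_*\eta$. Then $\Delta(P,Q)=1$ by \eqref{eq:transfer}, while $\sup_n\beta_n(P,Q)\le\alpha$ in case (d) and $\liminf_n\beta_n(P,Q)\le\alpha$ in case (e). This is a contradiction. \qed

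\subsection{Proof of Theorem~\ref{thm:local}}

Write $a=a(P)$, and let $M$ be a tame set with $P(M)=1-a$.

(i) Let $(A_j)$ generate $\I_M$, with $A_1=M$, and put $F:=(\one_{A_j})_j$. If $F_*P=F_*Q$, then $P$ and $Q$ agree on $\I_M$, and both give mass $a$ to $\X\setminus M$. For every $A\in\I$ we then have
$$|P(A)-Q(A)|=|P(A\setminus M)-Q(A\setminus M)|\le a .$$
So $\Delta(P,Q)>a$ forces $F_*P\ne F_*Q$, and Proposition~\ref{prop:kernel} applies.

(ii) If $a=0$, take $Q=P$. Otherwise, let $P':=P(\,\cdot\mid\X\setminus M)$. If a tame set $M'$ had $P'(M')>0$, then $M\cup M'$ would contradict the maximality of $P(M)$. Thus $a(P')=1$. For $\eta\in\PP(\X)$, set $Q_\eta:=P(\cdot\cap M)+a\eta$. Then $Q_\eta-P=a(\eta-P')$, so
$$\Delta(P,Q_\eta)=a\,\Delta(P',\eta).$$
Since $Q_\eta=\int Q_{\delta_y}\dd\eta(y)$, we have $\beta_n(P,Q_\eta)=\int\psi_n\dd\eta^{\otimes n}$ for the Borel function
$$\psi_n(y_1,\dots,y_n):=\int\phi_n\dd\big(P^{\otimes n}\otimes Q_{\delta_{y_1}}\otimes\cdots\otimes Q_{\delta_{y_n}}\big).$$
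Apply Proposition~\ref{prop:blind} to $P'$ and $(\psi_n)$, and take $Q=Q_\eta$ for the measure $\eta$ it provides. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

The features \eqref{eq:template} are invariant and upper semicontinuous. They determine the continuous function $z\mapsto\min\{1,d(z,[x])\}$, and hence its zero set $\overline{[x]}$. For \eqref{eq:saturated}, non-empty open subsets of $G$ have positive Haar measure, so $f_j(x)>0$ if and only if $[x]$ meets $\{\rho_j>0\}$. Again $F(x)$ determines $\overline{[x]}$. If distinct orbits have distinct closures, Lemma~\ref{lem:basic}(i) shows that $F$ generates $\I$. The first assertion then follows from Proposition~\ref{prop:kernel}.

Now let $G$ be $\sigma$-compact and act continuously, and suppose that $[x]\ne[y]$ have the same closure $Y$. By Theorem~\ref{thm:main}, it suffices to show that the action is not tame. Suppose that $(A_i)$ generates $\I$. The space $Y$ is Polish, invariant, and has a dense orbit. By \ref{F:01}, each $A_i\cap Y$ is meager or comeager in $Y$. Hence there is a comeager subset of $Y$ whose points are not separated by $\I$. Orbits are $\sigma$-compact, hence in $\I$, so this subset lies in one orbit $O\subseteq Y$. By Baire's theorem, one of the compact pieces of $O$ has non-empty interior in $Y$. Both dense orbits $[x]$ and $[y]$ then meet $O$, which gives the contradiction $[x]=O=[y]$. \qed

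\subsection{Proof of Theorem~\ref{thm:haar}}

By monotone convergence, $\int h\dd S_\lambda P=\int w_h\dd P$ for every Borel $h\ge0$. For Borel $\rho\ge0$, put $\X_\rho:=\{0<w_\rho<\infty\}\in\I$.

\medskip
(H2)$\Rightarrow$(H1). The functions $w_{\one_B}$ are $\I$-measurable, so $\Pi_*P$ determines $S_\lambda P$. Conversely, let $A\in\I$, and let $h$ equal $\rho/w_\rho$ on $A\cap\X_\rho$ and $0$ elsewhere. Then $w_h=\one_{A\cap\X_\rho}$, so $S_\lambda P$ determines $P(A\cap\X_\rho)$. The complement of $\X_\rho$ contains at most one orbit. Hence $A\setminus\X_\rho$ is either empty or equal to that complement, whose mass is $1-P(\X_\rho)$. So $S_\lambda P$ determines $P(A)$.

\medskip
From now on $G$ is second countable. By \ref{F:BK}, we may assume that the action is continuous. The stabilizers are then closed and $E$ is Borel.

\medskip
(H1)$\Rightarrow$(H3). Call $P$ \emph{degenerate} if $S_\lambda P$ takes only the values $0$ and $\infty$. If $P_1,P_2$ are degenerate and $\Delta(P_1,P_2)=1$, then $\frac12P_1+\frac12P_2$ and $\frac13P_1+\frac23P_2$ have the same Haar average and differ on $\I$. It thus suffices to find such $P_1,P_2$ when (H3) fails.

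Suppose that $G_x$ is not compact. For a Borel set $B$, the set $D:=\{g:gx\in B\}$ satisfies $DG_x=D$. If $\lambda(D)>0$, take a compact $K\subseteq D$ with $\lambda(K)>0$. Choose $h_i\in G_x$ inductively, outside the compact set $\bigcup_{l<i}K^{-1}Kh_l$. The sets $Kh_i\subseteq D$ are disjoint, so $\lambda(D)=\infty$. Hence $\delta_x$ is degenerate. Two orbits with non-compact stabilizers therefore provide $P_1$ and $P_2$.

Suppose next that the action is not tame. We first check that $\X_\rho$ is always tame. For $x\in\X_\rho$, the formula $m_x(B):=w_{\rho\one_B}(x)/w_\rho(x)$ defines a probability measure, and $m_x(A)=\one_A(x)$ for $A\in\I$. The values of $m_x$ on a countable generating algebra are invariant Borel functions of $x$ that determine $m_x$. Extending them by $0$ outside $\X_\rho$, we can apply Lemma~\ref{lem:basic}(i). Taking $\rho=\one_B$ now shows that every $P$ with $a(P)=1$ is degenerate.

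By Lemma~\ref{lem:basic}(i), the second alternative of \ref{F:hkl} holds for $E$, with an injection $\iota$. Put $P_1:=\iota_*\mu_{1/3}$ and $P_2:=\iota_*\mu_{2/3}$. These measures take only the values $0$ and $1$ on $\I$ and vanish on orbits, so they are degenerate by Lemma~\ref{lem:basic}(iii). The law of large numbers and \eqref{eq:transfer} give $\Delta(P_1,P_2)=1$.

\medskip
(H3)$\Rightarrow$(H2). Countably many invariant Borel sets separate the orbits. For a continuous action of a Polish group with this property, Burgess's theorem \cite{burgess} provides a Borel set meeting each orbit exactly once. Remove from it the point of the exceptional orbit, if there is one, and call the result $\Sigma$. Let $V$ be a compact neighborhood of the identity. The set $B:=V\Sigma$ is the projection on $\X$ of the Borel set $\{(x,g):g\in V,\ g^{-1}x\in\Sigma\}$. Each non-empty section of the latter is the intersection of $V$ with a coset of a stabilizer, hence compact. The projection of a Borel set with compact sections is Borel \cite[18.18]{kechris}, so $B$ is Borel. For $x\in\Sigma$, we have $w_{\one_B}(x)=\lambda(VG_x)\in(0,\infty)$. By invariance, (H2) holds with $\rho=\one_B$. \qed

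\subsection{Proof of Corollary~\ref{cor:warping}}

The action is isometric, so the features \eqref{eq:template} are $1$-Lipschitz and $k_F$ is continuous.

Let $G$ be closed. By Theorem~\ref{thm:explicit}, it suffices to show that the orbits are closed in $\X$. Let $x,y\in\X$ and $\gamma_i\in G$ with $\|x\circ\gamma_i-y\|_\infty\to0$. Suppose that $(\gamma_i)$ is not equicontinuous. Along a subsequence, there are then intervals $I_i$ with lengths tending to $0$ whose images $\gamma_i(I_i)$ all contain a fixed interval $I$ of positive length. It follows that
$$\diam x(I)\le\diam y(I_i)+2\|x\circ\gamma_i-y\|_\infty\to0,$$
which contradicts $x\in\X$. Since $\|y\circ\gamma_i^{-1}-x\|_\infty\to0$, the inverses are equicontinuous as well. By the Arzel\`a--Ascoli theorem, along a subsequence $\gamma_i$ and $\gamma_i^{-1}$ converge uniformly to mutually inverse maps. The limit $\gamma$ of $\gamma_i$ lies in $H$, hence in $G$, and $y=x\circ\gamma$.

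Conversely, suppose that a consistent test exists. By Theorem~\ref{thm:main}, $\I$ is generated by a sequence $(A_i)$. Let $\overline G$ be the closure of $G$ in $H$. Define a continuous injection $\theta:\overline G\to\X$ by $\theta(h):=(h,0,\dots,0)$. The orbit of $\theta(h)$ is $\theta(hG)$, which is Borel by \ref{F:lusin}. The group $G$ acts on $\overline G$ by right translations, with dense orbits, and the sets $\theta^{-1}(A_i)$ are invariant under this action. By \ref{F:01}, there is a comeager set of $h\in\overline G$ whose images are not separated by $\I$, and hence lie in one orbit. So some coset $hG$ is comeager in $\overline G$. Left translations are homeomorphisms, so all left cosets are comeager. Two comeager sets intersect, so there is only one coset and $G=\overline G$. This last step is the classical argument for coset spaces; see \cite{mackey,miller}. \qed

\end{document}
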